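\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\G}{\mathsf{G}}

\begin{document}
\title{Stochastic control with model uncertainty\\ beyond elementary feed-back strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In S\^{\i}rbu's strong formulation of robust control, elementary feed-back strategies face open-loop controls of nature, and the value solves the lower Isaacs equation. We remove the restriction to elementary strategies. Under structural conditions on what the state reveals about nature's action, the value solves an Isaacs equation with an inf-sup-min Hamiltonian, lying between the lower and the upper one. Against left-continuous controls, the inner minimum runs over the actions of nature that no action of the controller can tell apart, and Borel strategies with pathwise unique solutions are nearly optimal. Against all predictable controls in all filtrations, for a controller who recalls her own actions, it runs over the actions that her current action cannot tell apart. This second value is approached by Borel strategies with possibly non-unique solutions. Under the continuum hypothesis, it is also approached by universally measurable strategies with pathwise unique solutions.
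\end{abstract}

\section{Introduction}
We study the robust control problem of S\^{\i}rbu \cite{sirbu}. The controller sees only the state, and nature selects an open-loop control. In \cite{sirbu} the controller may change her action a bounded number of times, a restriction adopted mainly to secure strong solutions of the state equation. The value is then the solution $V^-$ of the lower Isaacs equation. The larger Elliott--Kalton value $V^+$ of \cite{ek,fs} is set aside there, because it appears to require watching nature's action in real time.

Since nature plays open-loop, strong solvability is a property of the controller's strategy alone. The model therefore has a largest natural class of strategies, namely all those for which the state equation can be solved against every control of nature. A symmetric feed-back game has no such class. We ask for the value over this class, that is, for {\bf the most that observation of the state can guarantee}.

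In general the answer is neither $V^-$ nor $V^+$. Write $v\sim_u v'$ if, under the action $u$, the actions $v$ and $v'$ produce the same quadratic variation and the same drift in the noise-free directions. Write $v\sim v'$ if this holds for every $u$. With $L$ the generator, put
$$H^\flat=\inf_v\,\sup_u\,\min_{v'\sim_u v}L(u,v'),\qquad H^\sharp=\inf_v\,\sup_u\,\min_{v'\sim v}L(u,v').$$
We assume that these relations describe, at every point of the state space, what can and cannot be observed (Section \ref{sec:signal}). Then $H^\flat$ gives the value against arbitrary predictable controls, provided that the controller recalls her own actions and nature may choose the filtration (Theorem \ref{thm:1}). Against left-continuous controls, $H^\sharp$ gives the value in every filtration (Theorem \ref{thm:2}). Both equal the upper Hamiltonian when nature acts only on the volatility, although her action need not be identifiable.

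The main difficulty is pathwise uniqueness. The controller must react with no delay, and what she sees depends on what she does. A law that accepts every action confirmed as good by the observation usually has many solutions. Test actions on a fixed schedule do not cure this, since a measurable control can misbehave exactly at the test times. Proposition \ref{prop:selection} removes the difficulty at an arbitrarily small cost. Its proof is transfinite, and we use the continuum hypothesis (CH) to make the result measurable. Nothing else in the paper uses CH.

For ordinary differential equations, Kryazhimskii \cite{kry} and Serkov \cite{serkov} showed that finely sampled full-memory strategies approach the Elliott--Kalton value on each $L^p$-compact set of disturbances. We borrow their test actions and surrogate disturbances. Their guarantee holds in the limit of fine sampling and does not give one feed-back law good for all disturbances. General feed-back strategies are treated in weak formulation in \cite{ptz}, where the value is obtained under the Isaacs condition; all our Hamiltonians then coincide. When only nature acts on the volatility, the two-stage infimum in $H^\sharp$ already appears in the weak formulation of \cite{hm}, under an Isaacs condition at each volatility level. Other intermediate Hamiltonians come from random rules of priority \cite{hs}. In static and repeated games, minimizing over indistinguishable actions is familiar from partial monitoring \cite{rus} and self-confirming equilibrium \cite{bcmm}.

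\section{Stochastic Control with Model Uncertainty}
\subsection{The Stochastic System}
Let $U,V$ be compact metric spaces, and fix $0\le s<T$ and $x\in\R^d$. The state solves
\begin{equation}\label{sde}
dX_t=b(t,X_t,u_t,v_t)\,dt+\sigma(t,X_t,u_t,v_t)\,dW_t,\qquad X_s=x,
\end{equation}
and the controller maximizes $\E[g(X_T)]$. We write $a=\sigma\sigma^T$.

\medskip\noindent{\bf Standing assumption:} $b$ and $\sigma$ are jointly continuous. They are locally Lipschitz and of linear growth in the state, uniformly in $(t,u,v)$. The pay-off $g$ is bounded and continuous.
\medskip

A \emph{basis} is a filtered probability space satisfying the usual conditions, together with a Brownian motion $W$ of that filtration. A \emph{control} is a predictable process. For controls $u,v$, equation \eqref{sde} has a unique solution $X=X^{u,v}$, and
\begin{equation}\label{moments}
\E\sup_t|X_t|^4\le C_0,\qquad \E\sup_{r\le t\le r+h}|X_t-X_r|^4\le C_0h^2,
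\end{equation}
with $C_0$ independent of the basis and the controls.

For $\psi\in C^2(\R^d)$, let $L\psi(t,y)\in C(U\times V)$ be the function
$$(u,v)\mapsto b(t,y,u,v)\cdot D\psi(y)+\tfrac12{\rm Tr}\big(a(t,y,u,v)D^2\psi(y)\big).$$
Call $\G:C(U\times V)\to\R$ an \emph{aggregator} if it is non-decreasing, $\G(0)=0$, and $\G(\ell+c)=\G(\ell)+c$ for constants $c$. By Lemma \ref{lem:pde}, the Isaacs equation
\begin{equation}\label{pde}
-\varphi_t-\G\big(L\varphi(t,y)\big)=0,\qquad \varphi(T,\cdot)=g,
\end{equation}
has a unique bounded continuous viscosity solution $V^{\G}$. The aggregators $\max_u\min_v$ and $\min_v\max_u$ give $V^-$ and $V^+$.

\subsection{General Feed-Back Strategies}
We denote by $L^0(I;E)$ the space of a.e.\ classes of measurable maps $I\to E$, with convergence in measure.

\begin{Definition}
A \emph{strategy} is a map $\alpha:C([s,T];\R^d)\to L^0([s,T];U)$ such that $y=y'$ on $[s,t]$ implies $\alpha(y)=\alpha(y')$ a.e.\ on $[s,t]$. We consider Borel and universally measurable strategies. Given a control $v$, a \emph{solution on $[s,t]$} is a continuous adapted process that solves \eqref{sde} on $[s,t]$ with $u=\alpha(X)$. The strategy is
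\begin{itemize}
\item \emph{solvable} if, on every basis and for every $v$ and $t\ge s$, each solution on $[s,t]$ extends to $[s,T]$ (the case $t=s$ is existence);
\item \emph{well-posed} if, in addition, any two solutions on $[s,t]$ coincide.
\end{itemize}
\end{Definition}

The process $\alpha(X)$ has a predictable version. Indeed, after embedding $U$ in the Hilbert cube, its time integrals are continuous and adapted, by completeness of the filtration, and we take their left derivatives. For Borel $\alpha$, the same recipe gives a predictable functional $\alpha(t,y)$ on path space.

The \emph{elementary} strategies of \cite{sirbu} hold a constant action between finitely many stopping rules. They are well-posed. The main theorem of \cite{sirbu} states that, on any basis, $\sup_\alpha\inf_v\E[g(X_T)]=V^-(s,x)$ when $\alpha$ ranges over them.

\subsection{What the State Reveals}\label{sec:signal}
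Fix a continuous matrix function $\Pi(t,y)$ with $\Pi(t,y)\sigma(t,y,u,v)\equiv0$. It selects noise-free directions, and $\Pi=0$ is allowed. The \emph{signal} is
$$S(t,y,u,v)=\big(a(t,y,u,v),\ \Pi(t,y)b(t,y,u,v)\big).$$
Write $v\sim_u v'$ if $S(t,y,u,v)=S(t,y,u,v')$ for all $(t,y)$, and $v\sim v'$ if $v\sim_u v'$ for all $u$. We use the following conditions.
\begin{itemize}
\item[{\bf (H)}] \emph{The remaining drift is hidden.} For each $M$ there is $C_M$ such that, if $|y|\le M$ and $S(t,y,u,v)=S(t,y,u,v')$, then $b(t,y,u,v')-b(t,y,u,v)=\sigma(t,y,u,v)\theta$ for some $|\theta|\le C_M$.
\item[{\bf (I)}] \emph{Invariance.} If $S(t,y,u,v)=S(t,y,u,v')$ at one point $(t,y)$, then $v\sim_u v'$.
\item[{\bf (I$'$)}] \emph{Weak invariance.} If $S(t,y,\cdot,v)=S(t,y,\cdot,v')$ on $U$, then $b(t,y,\cdot,v')=b(t,y,\cdot,v'')$ for some $v''\sim v$.
\item[{\bf (R)}] \emph{Recall.} If $S(t,y,u,v)=S(t,y,u',v')$, then $u=u'$.
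\end{itemize}
Clearly (I) implies (I$'$). For $U\subset\R^k$, condition (R) is obtained by appending the noise-free coordinate $\int_s^tu_r\,dr$ to the state. This changes neither the other conditions nor the solutions of \eqref{pde}.

Define the aggregators
$$\G^\flat(\ell)=\inf_{v\in V}\sup_{u\in U}\min_{v'\sim_u v}\ell(u,v'),\qquad \G^\sharp(\ell)=\inf_{v\in V}\sup_{u\in U}\min_{v'\sim v}\ell(u,v'),$$
and let $V^\flat,V^\sharp$ be the corresponding solutions of \eqref{pde}. By comparison, $V^-\le V^\flat\le V^\sharp\le V^+$.

\subsection{The Main Results}
For a solvable strategy $\alpha$, let $J(\alpha)$ be the infimum of $\E[g(X_T)]$ over all bases, all controls $v$ and all solutions $X$.

\begin{Theorem}[Arbitrary open-loop controls]\label{thm:1}
Let the standing assumption, (H), (I) and (R) hold.
\begin{enumerate}
\item The supremum of $J(\alpha)$ over solvable Borel strategies is $V^\flat(s,x)$. No solvable universally measurable strategy does better.
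\item Under CH, the supremum of $J(\alpha)$ over well-posed universally measurable strategies is also $V^\flat(s,x)$.
\item If $\sim_u$ does not depend on $u$, the supremum over well-posed Borel strategies is $V^\flat(s,x)$, without CH. It is unchanged if nature is confined to any one basis.
\end{enumerate}
\end{Theorem}

\begin{Theorem}[Left-continuous open-loop controls]\label{thm:2}
Let the standing assumption, (H) and (I$'$) hold. On every basis,
$$\sup_{\alpha\ \text{\rm Borel, well-posed}}\ \ \inf_{v\ \text{\rm left-continuous}}\ \E[g(X_T)]=V^\sharp(s,x).$$
The same holds if $v$ ranges only over left-continuous step processes.
\end{Theorem}

\begin{Remark}
\begin{enumerate}
\item Conditions (H) and (I$'$) hold whenever $b$ does not depend on $v$, and whenever $\sigma=0$ (with $\Pi$ the identity). In both cases $V^\flat=V^\sharp=V^+$. They also hold, with $\Pi=0$, if $a$ is invertible, $V=V_1\times V_2$, and nature acts on $\sigma$ only through $v_1$ and on $b$ only through $v_2$.
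\item Condition (I) holds if, for each $(t,y,u)$, the signal is a one-to-one function of a fixed quantity $k(u,v)$. This includes every signal independent of $(t,y)$.
\item Theorem \ref{thm:1}(3) covers the portfolio model with price $dP=\mu\,dt+\varsigma\,dW$ and wealth $dX=u\,dP$, where $v=(\mu,\varsigma)$ lies in any compact subset of $\R\times(0,\infty)$.
\end{enumerate}
\end{Remark}

\section{Proofs}
\subsection{Reduction to One-Step Pay-Offs}
Extend $b,\sigma$ to negative times by their values at $t=0$, and consider \eqref{pde} on $(-1,T]\times\R^d$.

\begin{Lemma}\label{lem:pde}
Comparison holds for bounded semi-continuous viscosity sub- and super-solutions of \eqref{pde}, and a bounded continuous solution exists.
\end{Lemma}
\begin{proof}
The standard argument applies because $\G(\ell)-\G(\ell')\le\max(\ell-\ell')$. For large $\lambda$, the function $\Lambda=e^{-\lambda t}(1+|y|^2)+(1+t)^{-1}$ satisfies $\Lambda_t+\max L\Lambda\le-c<0$. Let $\varphi_1$ be a sub-solution and $\varphi_2$ a super-solution. Suppose $\varphi_1-\eta\Lambda-\varphi_2$ has a positive maximum for some $\eta>0$. Double the space variable with penalty $|y-y'|^2/2\gamma$. The maximum points stay in a fixed compact set, and \cite[Theorem 8.3]{cil} gives $\eta c\le C|y_\gamma-y'_\gamma|^2/\gamma\to0$, a contradiction.

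Existence follows from Perron's method. The barriers are $\psi(y)\mp C_\psi(T-t)$, with $\psi\in\R+C_c^\infty$ below, respectively above, $g$.
\end{proof}

The next lemma uses the Barles--Souganidis argument \cite{bs}, for a scheme built from test functions in the spirit of \cite{ks}.

\begin{Lemma}\label{lem:red}
Let $\G$ be an aggregator and $\varepsilon>0$. There are a grid $s=t_0<\dots<t_m=T$ and Borel maps with finite range, $y\mapsto\psi_i^y\in C_c^3(\R^d)$ and $y\mapsto\ell_i^y\in C(U\times V)$, such that on every basis and for all controls, $X=X^{u,v}$ satisfies
\begin{equation}\label{lower}
\E[g(X_T)]\ \ge\ V^{\G}(s,x)-\varepsilon+\sum_{i}\E\int_{t_i}^{t_{i+1}}\big(\ell(u_r,v_r)-\G(\ell)\big)\,dr .
\end{equation}
Here $\ell$ may be read throughout as $\ell_i^{X_{t_i}}$, or throughout as $L\psi_i^{X_{t_i}}(r,X_r)$. There are also a grid and maps for which
\begin{equation}\label{upper}
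\E[g(X_T)]\ \le\ V^{\G}(s,x)+\varepsilon+\sum_{i}\E\int_{t_i}^{t_{i+1}}\big(\ell(u_r,v_r)-\G(\ell)\big)\,dr .
\end{equation}
\end{Lemma}
\begin{proof}
Let $\Phi_R$ consist of the $C^3$ functions supported in $\{|y|\le R\}$ with $C^3$ norm at most $R$. Let $h=(T-s)/m$ and $t_i=s+ih$, allowing negative $i$. By Arzel\`a--Ascoli, $\Phi_R$ contains a finite $h^2$-net $\mathcal T\ni0$ for the norm $\|\psi\|_\infty+\|L\psi\|_\infty$. Put $f_m=g$ and
\begin{equation}\label{scheme}
f_i(y)=\max_{\psi\in\mathcal T}\Big\{\psi(y)+\inf_{\R^d}(f_{i+1}-\psi)+h\,\G\big(L\psi(t_i,y)\big)\Big\}.
\end{equation}
Each $f_i$ is bounded and continuous, and $f_i\ge-\|g\|_\infty$.

\emph{Step 1.} Take any $R_n\to\infty$ and $h_n\to0$. Let $F(t,y)$ be the lower limit of $f_i^n(y')$ as $n\to\infty$ and $(t_i,y')\to(t,y)$. We show that $\bar F=F\wedge\|g\|_\infty$ is a super-solution.

Let a smooth $\varphi$ touch $\bar F$ strictly from below near $(\bar t,\bar y)$, with $\bar t<T$. If $\bar F(\bar t,\bar y)=\|g\|_\infty$, then $\varphi$ has a local maximum there and the required inequality is clear. Otherwise $\varphi$ touches $F$. Using a cut-off, we may assume that $\varphi=-\|g\|_\infty-1$ outside a small neighborhood of the point, and that the contact is strict and global.

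Along a subsequence, $f_i^n(y)-\varphi(t_i,y)$ attains its minimum $c_n$ at points $(t_i,y_n)\to(\bar t,\bar y)$. For large $n$, $\varphi(t_{i+1},\cdot)$ lies in $\Phi_{R_n}$ up to a constant. Using the nearest element of $\mathcal T$ in \eqref{scheme},
$$\varphi(t_i,y_n)+c_n=f_i^n(y_n)\ge\varphi(t_{i+1},y_n)+c_n+h_n\G\big(L[\varphi(t_{i+1},\cdot)](t_i,y_n)\big)-O(h_n^2).$$
Dividing by $h_n$ gives $-\varphi_t-\G(L\varphi)\ge0$ at $(\bar t,\bar y)$.

If $\psi\in\R+C_c^\infty$ and $\psi\le g$, backward induction in \eqref{scheme} gives $f_i^n\ge\psi-C_\psi(T-t_i)$ for large $n$. Hence $\bar F(T,\cdot)\ge g$, and comparison yields $F\ge V^\G$. The sequences were arbitrary, so there is an $R$ such that $f_0(x)\ge V^\G(s,x)-\varepsilon/2$ for all small $h$.

\emph{Step 2.} Let $\psi_i^y$ be the first maximizer in \eqref{scheme}. With $\psi=\psi_i^{X_{t_i}}$, It\^o's formula gives
$$\E f_{i+1}(X_{t_{i+1}})\ge\E f_i(X_{t_i})+\E\int_{t_i}^{t_{i+1}}\Big(L\psi(r,X_r)(u_r,v_r)-\G\big(L\psi(t_i,X_{t_i})\big)\Big)dr.$$
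Sum over $i$. The functions $L\psi$, $\psi\in\Phi_R$, are uniformly bounded and uniformly equicontinuous in $(t,y,u,v)$. By \eqref{moments}, exchanging $(r,X_r)$ and $(t_i,X_{t_i})$ changes the sum by $o(1)$ as $h\to0$, uniformly in the controls. Finally, let $\ell_i^y$ be the nearest point to $L\psi_i^y(t_i,y)$ in a sufficiently fine finite net. This proves \eqref{lower}. Applying it to $-g$ and the aggregator $\ell\mapsto-\G(-\ell)$ gives \eqref{upper}.
\end{proof}

\subsection{Observed and Hidden Coefficients}
The first lemma is a simple case of pathwise stochastic integration \cite{kar}.

\begin{Lemma}\label{lem:obs}
There are Borel non-anticipative functionals $Y(t,y)$ and $\Sigma(t,y)$ on path space such that, on every basis and for all controls, almost surely,
$$Y(t,X)=\int_s^tS(r,X_r,u_r,v_r)\,dr\ \text{ for all }t,\qquad \Sigma(t,X)=S(t,X_t,u_t,v_t)\ \text{ for a.e. }t.$$
\end{Lemma}
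\begin{proof}
The integral equals $(\langle X\rangle_t,\int_s^t\Pi\,dX)$. Let $Y^n(t,y)$ be the corresponding Riemann sums on the $n$-th dyadic partition $(r_k)$. The errors are integrals against $X$ of $X_r-X_{r_k}$ and $\Pi(r,X_r)-\Pi(r_k,X_{r_k})$. By \eqref{moments}, their suprema in $t$ tend to zero in probability, uniformly over bases and controls. By Borel--Cantelli, one subsequence converges almost surely in every case. Let $Y$ be its limit and $\Sigma(t,y)=\lim_n n(Y(t,y)-Y(t-1/n,y))$, both set to $0$ where the limit does not exist.
\end{proof}

\begin{Lemma}\label{lem:gir}
Assume (H). Let $X=X^{u,v}$, and let $v'$ be a control with $v'_r\sim_{u_r}v_r$ for all $r$. There are a probability $\QQ$ equivalent to $\PP$ and a $\QQ$-Brownian motion for which $X=X^{u,v'}$. For all $M$ and $A\in\mathcal F_T$,
\begin{equation}\label{ac}
\QQ(A)\le e^{C_M^2T/2}\,\PP(A)^{1/2}+C_0M^{-4}.
\end{equation}
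\end{Lemma}
\begin{proof}
Write $b,\sigma$ and $b',\sigma'$ for the coefficients along $(X,u,v)$ and $(X,u,v')$. Let $\theta$ be the solution of least norm of $\sigma\theta=b'-b$. Since $\sigma\sigma^T=\sigma'\sigma'^T$, there is a predictable orthogonal matrix $O$ with $\sigma=\sigma'O$. Put $W'=\int O(dW-\theta\,dr)$, so that $dX=b'dr+\sigma'dW'$.

Let $Z$ be the stochastic exponential of $\int\theta\cdot dW$, and let $\tau_M$ be the first time $|X|\ge M$. By (H), $\E Z_{\tau_M\wedge T}^2\le e^{C_M^2T}$. Under $Z_{\tau_M\wedge T}\PP$, the process $W'$ is a Brownian motion up to $\tau_M$, so $\{\tau_M\le T\}$ has probability at most $C_0M^{-4}$. Thus $\E Z_T\ge1-C_0M^{-4}$ for all $M$, and $\QQ=Z_T\PP$ is a probability under which $W'$ is a Brownian motion. Cauchy--Schwarz on $\{\tau_M>T\}$ gives \eqref{ac}.
\end{proof}

\subsection{A Causal Selection Theorem}
This subsection is deterministic. Let $Z\subset(\R^D)^N$ be compact. Let $A_1,\dots,A_N\subset\R^D$ be Borel sets such that every $z\in Z$ has $z^j\in A_j$ for some $j$, and let $\chi(z)$ be the least such $j$. Put $\mathbf Z=L^0([0,1];Z)$ and $\mathbf J=L^0([0,1];\{1,\dots,N\})$.

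We think of $\iota\in\mathbf J$ as choosing the one coordinate seen at each time. Say that $z,z'\in\mathbf Z$ \emph{match along $\iota$} on an interval if $z^{\iota(r)}(r)=z'^{\,\iota(r)}(r)$ for a.e.\ $r$ in it.

\begin{Proposition}\label{prop:selection}
For every $\delta\in(0,1)$ there is a map $\Psi:\mathbf Z\to\mathbf J$ such that:
\begin{enumerate}
\item[(a)] if $z'$ matches $z$ along $\Psi(z)$ on $[0,t]$, then $\Psi(z')=\Psi(z)$ a.e.\ on $[0,t]$;
\item[(b)] for every $z$, with $\iota=\Psi(z)$, the set $\{r:z^{\iota(r)}(r)\notin A_{\iota(r)}\}$ has measure at most $\delta$.
\end{enumerate}
Under CH, $\Psi$ can be taken universally measurable.
\end{Proposition}

We well-order compact families of hypotheses about $z$ and follow each family while it explains the observations. Following the first unrefuted hypothesis in a well-order is the idea of Hardin and Taylor \cite{ht}, who observe the whole past. Here the observations depend on the hypothesis followed, so each stage must itself supply the evidence against all earlier ones. The next lemma provides that evidence.

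Let $\mathfrak d$ be the least size of a subset of $\mathbb N^{\mathbb N}$ that dominates every sequence. It is the same for eventual and for everywhere domination, it is uncountable, and it equals $\aleph_1$ under CH; see \cite{blass}.

\begin{Lemma}\label{lem:probe}
Let $\mathcal G$ be a union of fewer than $\mathfrak d$ relatively compact subsets of $L^0([0,1];[0,1])$. There are disjoint Borel sets $E^1,\dots,E^N\subset[0,1]$, with union $E$, such that:
\begin{enumerate}
\item[(i)] $|E\cap[0,h]|\le\delta h$ for all $h$;
\item[(ii)] if $f\in\mathcal G$, $0\le\tau<t\le1$, and $f=0$ a.e.\ on $(\tau+E^j)\cap[\tau,t]$ for some $j$, then $f=0$ a.e.\ on $[\tau,t]$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Enlarge each family $\mathcal K$ by the functions $f(\tau+\cdot)1_{[0,t-\tau]}$; it stays relatively compact. For (ii) it then suffices that $\int_{E^j}f>0$ whenever $f\in\mathcal G$ and $\int f>0$. For $k\ge1$ put $\delta_k=\delta2^{-k^2}/N$ and
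$$Q_k^j(n)=\big\{r\in[0,1]:\ nr-\lfloor nr\rfloor\in[1-j\delta_k,\,1-(j-1)\delta_k)\big\},\qquad Q_k(n)=\bigcup_jQ_k^j(n).$$
Then $|Q_k(n)\cap[0,h]|\le N\delta_kh$. As $n\to\infty$, $\int_{Q_k^j(n)}f\to\delta_k\int f$ uniformly on each $\mathcal K$. Choose $n_{\mathcal K}(k)$ beyond which the error is at most $\delta_k/k$ for all $j$.

There are fewer than $\mathfrak d$ families. Hence some sequence $n(k)$ exceeds each $n_{\mathcal K}(k)$ for infinitely many $k$. Let
$$E^j=\bigcup_k\Big(Q_k^j(n(k))\setminus\bigcup_{l>k}Q_l(n(l))\Big).$$
These sets are disjoint and satisfy (i). For $f\in\mathcal K$ and infinitely many $k$,
$$\int_{E^j}f\ge\delta_k\Big(\int f-\frac1k\Big)-N\sum_{l>k}\delta_l .$$
If $\int f>0$, the right side is positive for large $k$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:selection}]
\emph{Step 1: hypotheses and tests.} The space $L^0([0,1];Z\times\{1,\dots,N\})$ is Polish. It has compact subsets $\tilde K_\xi$, indexed by the ordinals $\xi<\mathfrak d$, such that every compact subset lies in one of them. For instance, take $\bigcap_k\bigcup_{l\le n(k)}\bar B(p_l,2^{-k})$, with $(p_l)$ dense and $n(\cdot)$ in a dominating family. The Borel sets $K_\xi=\{w\in\mathbf Z:(w,\chi\circ w)\in\tilde K_\xi\}$ cover $\mathbf Z$.

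We choose sets $E_\xi^j$ by recursion on $\xi$. Once they are chosen, define $\iota_\xi[w,\tau]\in\mathbf J$ to be $j$ on $\tau+E_\xi^j$ and $\chi\circ w$ elsewhere. As $w\in K_\xi$ and $\tau\in[0,1]$ vary, these form a relatively compact set. The sets $E_\xi^j$ are given by Lemma \ref{lem:probe}, applied to the functions
\begin{align}
&1\wedge|w^j-w'^j|, && w,w'\in K_\xi,\label{same}\\
&\big(1\wedge|w^j-w'^j|\big)\,1_{\{\iota_\eta[w',\tau']=j\}}, && w\in K_\xi,\ w'\in K_\eta,\ \eta<\xi,\ \tau'\in[0,1],\label{earlier}
\end{align}
for all $j$. They form fewer than $\mathfrak d$ relatively compact families.

\emph{Step 2: the recursion.} We define times $\tau_\xi(z)$, non-decreasing in $\xi\le\mathfrak d$, and we define $\Psi(z)$ on $[0,\tau_\xi(z)]$, so that
\begin{quote}
$(*_\xi)$\quad if $t\le\tau_\xi(z)$ and $z'$ matches $z$ along $\Psi(z)$ on $[0,t]$, then $\tau_\xi(z')\ge t$ and $\Psi(z')=\Psi(z)$ on $[0,t]$.
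\end{quote}
Put $\tau_0=0$. At limit ordinals take suprema, which preserves $(*)$.

Given stage $\xi$, let $\tau=\tau_\xi(z)$, and let $z\otimes w$ equal $z$ before $\tau$ and $w$ after. By $(*_\xi)$, $\tau_\xi(z\otimes w)\ge\tau$. Call $w\in K_\xi$ \emph{fresh for $z$} if equality holds. Say that $w$ \emph{explains $z$ up to $t>\tau$} if it is fresh and matches $z$ along $\iota_\xi[w,\tau]$ on $[\tau,t]$.

If $w,w'\in K_\xi$ both have this matching property, then $w^j=z^j=w'^j$ on $(\tau+E_\xi^j)\cap[\tau,t]$ for each $j$. By \eqref{same},
\begin{equation}\label{unique}
w=w'\quad\text{a.e. on }[\tau,t].
\end{equation}
Let $\tau_{\xi+1}(z)$ be the supremum of the times up to which some $w$ explains $z$, or $\tau$ if there are none. Set $\Psi(z)=\iota_\xi[w,\tau]$ on $[\tau,t]$ whenever $w$ explains $z$ up to $t$. By \eqref{unique} this is consistent.

\emph{Step 3: proof of $(*_{\xi+1})$.} Let $z'$ match $z$ along $\Psi(z)$ on $[0,t]$. It suffices to treat the case where $t>\tau$ and some $w$ explains $z$ up to $t$. By $(*_\xi)$, $\tau_\xi(z')\ge\tau$ and $\Psi(z')=\Psi(z)$ on $[0,\tau]$. Also, $z'$ matches $w$ along $\iota_\xi[w,\tau]$ on $[\tau,t]$.

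Suppose that $\tau_\xi(z')>\tau$. The first stage at which the time of $z'$ exceeds $\tau$ is a successor $\eta+1\le\xi$. So, at stage $\eta$, some $w'\in K_\eta$ explains $z'$ up to a time $t'\in(\tau,t]$. On $[\tau,t']$ we have $\Psi(z')=\iota':=\iota_\eta[w',\tau_\eta(z')]$. For each $j$,
$$w^j=z'^j=w'^j\quad\text{a.e. on }(\tau+E_\xi^j)\cap\{\iota'=j\}\cap[\tau,t'].$$
By \eqref{earlier}, $w$ matches $w'$, and hence $z'$, along $\iota'$ on all of $[\tau,t']$. Thus $z\otimes w$ matches $z'$ along $\Psi(z')$ on $[0,t']$. Now $(*_\xi)$ gives $\tau_\xi(z\otimes w)\ge t'>\tau$, contrary to freshness. Therefore $\tau_\xi(z')=\tau$.

Next, $w$ is fresh for $z'$. Indeed, $\Psi(z'\otimes w)=\Psi(z)$ on $[0,\tau]$ by $(*_\xi)$. So $z\otimes w$ matches $z'\otimes w$ along $\Psi(z'\otimes w)$ up to time $\tau_\xi(z'\otimes w)$. By $(*_\xi)$, this time is at most $\tau_\xi(z\otimes w)=\tau$. Hence $w$ explains $z'$ up to $t$, which proves $(*_{\xi+1})$.

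\emph{Step 4: properties (a) and (b).} If $z\in K_\xi$, then $z$ is fresh for itself, so $\tau_{\xi+1}(z)=1$. Thus $\tau_{\mathfrak d}\equiv1$, and $(*_{\mathfrak d})$ is (a).

The non-empty intervals $[\tau_\xi(z),\tau_{\xi+1}(z))$ form a countable partition of $[0,1)$. In each of them, the tests occupy a fraction at most $\delta$, by Lemma \ref{lem:probe}(i). At almost every other time, $\Psi(z)=j=\chi(w)$ for an explaining $w$, and $z^j=w^j\in A_j$. This gives (b).

\emph{Step 5: measurability.} Assume CH, so that each $\xi<\mathfrak d$ is countable. Let $\Psi_\xi(z)$ be $\Psi(z)$ before $\tau_\xi(z)$ and $1$ after. We show by induction that $(\tau_\xi,\Psi_\xi)$ is universally measurable. Limit stages are sequential limits.

For a successor stage, consider the Borel set of $(\tau,t,z,w)$ such that $w\in K_\xi$ matches $z$ along $\iota_\xi[w,\tau]$ on $[\tau,t]$. By the Jankov--von Neumann theorem \cite[18.1]{kec}, it has a universally measurable selector $\hat w(\tau,t,z)$ on its analytic projection. By $(*_\xi)$, freshness depends on $w$ only through its restriction to an arbitrarily short interval $[\tau,t]$. So, by \eqref{unique}, some $w$ explains $z$ up to $t>\tau_\xi(z)$ exactly when $\hat w=\hat w(\tau_\xi(z),t,z)$ is defined and $\tau_\xi(z\otimes\hat w)=\tau_\xi(z)$. Universally measurable maps are closed under composition. Letting $t$ range over the rationals completes the induction.

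By tightness, any Borel probability on $\mathbf Z$ is carried by countably many $K_\xi$. On their union, $\Psi=\Psi_\lambda$ for one countable $\lambda$. Hence $\Psi$ is universally measurable.
\end{proof}

\subsection{Proof of Theorem \ref{thm:1}}
\emph{The upper bound.} Let $\alpha$ be solvable and universally measurable. Take the data of \eqref{upper} for $\G^\flat$. For each $\ell$ in the finite range of the maps $\ell_i$, choose $v^\ell\in V$ and, by measurable selection, a Borel map $q^\ell:U\to V$ such that
$$q^\ell(u)\sim_u v^\ell,\qquad \ell(u,q^\ell(u))\le\G^\flat(\ell)+\varepsilon\qquad\text{for all }u.$$
Suppose we have a basis, a control and a solution on $[s,t_i]$ for which the integrands in \eqref{upper} are at most $\varepsilon$ up to $t_i$. With $\ell=\ell_i^{X_{t_i}}$, continue the control by $v^\ell$, extend the solution to $[s,T]$, and let $u=\alpha(X)$. Then replace the control on $(t_i,t_{i+1}]$ by $q^\ell(u_r)$.

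By Lemma \ref{lem:gir}, the same $X$ is a solution for the new control, on a basis with an equivalent probability. The integrands are now at most $\varepsilon$ up to $t_{i+1}$. After $m$ steps, \eqref{upper} gives $J(\alpha)\le V^\flat(s,x)+\varepsilon(1+T)$.

\medskip\emph{Preparation for the lower bounds.} Take the data of \eqref{lower} for $\G^\flat$. Given $\ell$, call $(u,v)$ \emph{good} if $\ell(u,v')>\G^\flat(\ell)-\varepsilon$ for all $v'\sim_u v$. This depends on $v$ only through its $\sim_u$-class. The bad pairs are the projection of a compact set, so the good pairs form an open set. Every $v$ belongs to a good pair. By compactness there are $u_1,\dots,u_N$, depending on $\ell$, such that every $v$ is good with one of them. Put
$$z(v)=\big(S(0,0,u_j,v)\big)_{j\le N},\qquad Z=z(V),\qquad A_j=\{z^j(v):(u_j,v)\text{ is good}\}.$$
The sets $A_j$ are $\sigma$-compact. By (I), $(u_j,v)$ is good if and only if $z^j(v)\in A_j$. Write $\bar u(v)=u_{\chi(z(v))}$.

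By Borel selection, choose non-anticipative surrogates $\hat u_r(y),\hat v_r(y)$ with $S(r,y(r),\hat u_r,\hat v_r)=\Sigma(r,y)$ whenever this equation can be solved. By Lemma \ref{lem:obs}, (R) and (I), along any $X^{u,v}$,
\begin{equation}\label{surrogate}
\hat u_r=u_r\quad\text{and}\quad\hat v_r\sim_{u_r}v_r\qquad\text{for a.e. }r,\text{ a.s.}
\end{equation}
Each strategy below is defined on $(t_i,t_{i+1}]$ using the objects attached to $\ell=\ell_i^{y(t_i)}$.

\medskip\emph{Part 1.} Let $\alpha(y)_r=\hat u_r$ if $(\hat u_r,\hat v_r)$ is good, and $\alpha(y)_r=\bar u(\hat v_r)$ otherwise. In both cases $(\alpha(y)_r,\hat v_r)$ is good. By \eqref{surrogate}, $(u_r,v_r)$ is good a.e.\ along every solution. So \eqref{lower} gives $\E[g(X_T)]\ge V^\flat(s,x)-\varepsilon(1+T)$.

Any solution on $[s,t]$ can be continued with $u_r=\bar u(v_r)$, one grid interval at a time. By \eqref{surrogate}, the continuation is a solution. Hence $\alpha$ is solvable.

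\medskip\emph{Part 2.} Rescale $[t_i,t_{i+1}]$ to $[0,1]$ and take $\Psi$ from Proposition \ref{prop:selection}. Let $\alpha(y)$ play the action with index $\Psi\big(z(\hat v(y))\big)$. This map is universally measurable, and it is non-anticipative by (a).

Let $X$ be a solution on $[s,t]$. By \eqref{surrogate}, $z(v)$ matches $z(\hat v)$ along $\Psi(z(\hat v))$ up to time $t$. By (a), the controller plays the index $\Psi(z(v))$. Her control on $(t_i,t_{i+1}]$ is thus determined by $X_{t_i}$ and $v$, and uniqueness follows by induction on $i$.

Conversely, define $u$ on successive grid intervals by the index $\Psi(z(v))$. It has a predictable version, because $\Psi$ is non-anticipative and universally measurable. Along $X^{u,v}$, the path $z(\hat v)$ matches $z(v)$ along $\Psi(z(v))$. By (a), $u=\alpha(X^{u,v})$. So $\alpha$ is well-posed.

By (b), $(u_r,v_r)$ is good outside a set of times of measure at most $\delta T$. With $C=2\max_{i,y}\|\ell_i^y\|_\infty$, inequality \eqref{lower} gives
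$$J(\alpha)\ge V^\flat(s,x)-\varepsilon(1+T)-C\delta T.$$
Let $\delta\to0$ and then $\varepsilon\to0$.

\medskip\emph{Part 3.} If $\sim_u$ does not depend on $u$, two points of $Z$ that share one coordinate are equal. The Borel map $\Psi(z)=\chi\circ z$ then satisfies (a) and (b), and the proof of Part 2 applies. Here $V^\flat=V^\sharp$, so the upper bound on a fixed basis follows from Theorem \ref{thm:2}. \qed

\subsection{Proof of Theorem \ref{thm:2}}
\emph{The upper bound.} Let $\alpha$ be Borel and well-posed. A \emph{step strategy} $\beta(t,y)$ for nature is constant on the intervals $(r_k,r_{k+1}]$ of a finite deterministic grid, with a value that is a Borel function of the path up to $r_k$.

The equation with $v=\beta(\cdot,X)$ has a pathwise unique solution on every basis. To see this, proceed by induction on $k$: by uniqueness on $[s,r_k]$, changing $v$ after $r_k$ leaves the earlier solution unchanged. By the Yamada--Watanabe theorem \cite[IX.1.7]{ry}, the law $\PP^\beta$ of the solution does not depend on the basis.

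Take the data of \eqref{upper} for $\G^\sharp$, let $C=2\max_{i,y}\|\ell_i^y\|_\infty$, and fix $\delta>0$. For each $\ell$, compactness of $U$ gives $v^\ell$ and a Borel map $q^\ell$ with finite range such that $q^\ell(u)\sim v^\ell$ and $\ell(u,q^\ell(u))\le\G^\sharp(\ell)+\varepsilon$.

Suppose a step strategy has been built up to $t_i$. With $\ell=\ell_i^{y(t_i)}$, let $\beta^0$ continue it by $v^\ell$. Let $\beta^*(t,y)=q^\ell(\alpha(t,y))$ on $(t_i,t_{i+1}]$. This functional is predictable and takes finitely many values. Predictable rectangles generate the predictable $\sigma$-field, so there is a step strategy $\beta$, equal to $\beta^0$ outside $(t_i,t_{i+1}]$, that differs from $\beta^*$ there on a set of arbitrarily small $dt\otimes\PP^{\beta^0}$-measure. Replacing values outside the class of $v^\ell$ by $v^\ell$, we may assume $\beta\sim\beta^0$ everywhere.

Let $A$ be the set of paths for which $\beta\ne\beta^*$ on more than a fraction $\delta$ of $(t_i,t_{i+1}]$. We can make $\PP^{\beta^0}(A)$ as small as we like. Lemma \ref{lem:gir} turns the solution for $\beta^0$ into a solution for $\beta$. Choosing first $M$ and then $\beta$ in \eqref{ac}, we obtain $\PP^\beta(A)\le\delta$.

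The $i$-th term in \eqref{upper} is then at most $(\varepsilon+2C\delta)(t_{i+1}-t_i)$, and later steps do not alter it. After $m$ steps, $v=\beta(\cdot,X)$ is a left-continuous step process on the given basis, with
$$\E[g(X_T)]\le V^\sharp(s,x)+\varepsilon+(\varepsilon+2C\delta)T.$$

\emph{The lower bound.} Take the data of \eqref{lower} for $\G^\sharp$, with $\ell=L\psi_i^{X_{t_i}}(r,X_r)$. For the finitely many $\psi$ involved, the functions
$$\Gamma^\psi(t,y,u,v)=L\psi(t,y)(u,v)-\G^\sharp\big(L\psi(t,y)\big)$$
are continuous and bounded by some $C$. Fix $M$ and $\delta>0$. Let $(u_j)$ be dense in $U$, and put $z_N(t,y,v)=\big(t,y,(S(t,y,u_j,v))_{j\le N}\big)$.

\emph{Step 1: acting on an approximate signal.} We claim there are $N$, $\eta>0$ and Borel maps $\chi^\psi$ with finite range in $U$ such that
\begin{equation}\label{robust}
\Gamma^\psi\big(t,y,\chi^\psi(\zeta),v\big)\ge-\varepsilon\qquad\text{whenever }|y|\le M\text{ and }|\zeta-z_N(t,y,v)|\le\eta.
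\end{equation}
On $K=[0,T]\times\{|y|\le M\}\times V$, consider the continuous pseudo-metric
$$\Delta(k,k')=\sum_{n\ge1}2^{-n}\big(1\wedge|z_n(k)-z_n(k')|\big).$$
By (I$'$), for each $k=(t,y,v)$ there is $u(k)$ such that $\Gamma^\psi(t,y,u(k),v')>-\varepsilon$ whenever $S(t,y,\cdot,v')=S(t,y,\cdot,v)$. So $k$ has positive $\Delta$-distance from the compact set
$$F_k=\{(t',y',v')\in K:\Gamma^\psi(t',y',u(k),v')\le-\varepsilon\}.$$
By the Lebesgue number lemma, there are finitely many $k$ and an $\eta_0>0$ such that every set of $\Delta$-diameter less than $\eta_0$ misses one of these $F_k$. Take $\eta_0$ common to all $\psi$, and choose $N,\eta$ with $2\eta+2^{-N}<\eta_0$. For each $\zeta$, the set $\{|z_N-\zeta|\le\eta\}$ then misses one of the $F_k$. Let $\chi^\psi(\zeta)=u(k)$ for the first such $k$. This proves \eqref{robust}.

\emph{Step 2: the strategy.} Let $\mathcal C\subset[s,T]$ be closed and nowhere dense, containing $s$ and $T$, with complement of measure at most $\delta$. Enumerate its gaps. Cut each gap $I$ into $N$ equal parts, and play $u_j$ on the $j$-th part. Let $\zeta_I(y)$ consist of the right end point $r$ of $I$, the value $y(r)$, and the $N$ difference quotients of $Y(\cdot,y)$ over these parts.

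Put $\tau_1=s$. If $\tau_n<T$, let $I_n$ be the first gap with left end point in $[\tau_n,\tau_n+\delta2^{-n}]$. Let $\rho_n$ be its right end point and $\zeta_n=\zeta_{I_n}$. Let $\tau_{n+1}$ be the infimum of the right end points of the gaps $I\subset(\rho_n,T)$ with $|\zeta_I-\zeta_n|>\eta$, or $T$ if there are none. Each $\tau_n$ lies in $\mathcal C$, so $I_n$ exists. Once $\tau_n=T$, set $\rho_n$ and all later times to $T$.

On $\mathcal C\cap(\rho_n,\rho_{n+1}]\cap(t_i,t_{i+1}]$, play $\chi^\psi(\zeta_n)$ with $\psi=\psi_i^{y(t_i)}$. On the rest of $\mathcal C$, play $u_1$.

Each $\rho_n$ is a stopping rule. Indeed, $\rho_n\le t<T$ forces $\tau_n<t$, and then $\tau_n$ is determined by the gaps ending before $t$. Between consecutive times among the $\rho_n$ and $t_i$, the action follows a schedule fixed at the earlier one. So, for every control $v$, the equation is uniquely solvable up to each $\rho_n$. After $\sup_n\rho_n$ the schedule is deterministic. These pieces define a single control $u$, and $X^{u,v}$ is the unique solution on each $[s,t]$. The strategy is therefore Borel and well-posed.

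\emph{Step 3: the pay-off.} Let $v$ be left-continuous. By Lemma \ref{lem:obs}, almost surely, for every $t$,
\begin{equation}\label{limit}
\zeta_I(X)\to z_N(t,X_t,v_t)\qquad\text{as gaps $I$ shrink to $t$ from the left.}
\end{equation}
Suppose $\rho_n<T$ for all $n$. Then $\rho_n$ increases strictly to some $\rho\in\mathcal C$. By \eqref{limit}, for large $n$ all gaps in $(\rho_{n-1},\rho)$ give values within $\eta$ of each other. One of them is $I_n$, so $\tau_{n+1}\ge\rho$, a contradiction. Thus $\rho_n=T$ for some $n$.

Let $t\in\mathcal C\cap(\rho_n,\tau_{n+1}]$ not be an end point of a gap. There are gaps in $(\rho_n,t)$ shrinking to $t$, and they satisfy $|\zeta_I-\zeta_n|\le\eta$. By \eqref{limit} and \eqref{robust}, the integrand in \eqref{lower} at time $t$ is at least $-\varepsilon$ if $|X_t|\le M$. Up to a countable set, the other times lie in the gaps or in the sets $\mathcal C\cap[\tau_n,\rho_n]$, of total measure at most $2\delta$. Hence
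$$\E[g(X_T)]\ge V^\sharp(s,x)-\varepsilon(1+T)-2C\delta-CTC_0M^{-4}.$$
Let $\delta\to0$ and $M\to\infty$, and then $\varepsilon\to0$. \qed

\section{Additional Modeling Comments}
\begin{enumerate}
\item \emph{Concavity in $u$ no longer limits the controller to $V^-$.} Let $U=[-1,1]$, $V=\{-1,1\}$ and $dX=uv\,dt+\varsigma(v)\,dW$, with $\varsigma>0$. The generator is linear in $u$, so $V^-$ equals the mixed value of \cite{sirbu2}, as noted in \cite[Section 4]{sirbu}. If $\varsigma$ is constant, then $V^\flat=V^\sharp=V^-$. If $\varsigma(1)\neq\varsigma(-1)$, however slightly, then $V^\flat=V^\sharp=V^+$.

\item \emph{Uniqueness is a real constraint.} Let $U=\{1,2\}$, $V=\{1,2,3\}$ and $\dot X=1_{\{u\ne v\}}$, with recall and $g$ increasing. Then $V^-(s,x)=g(x)$ and $V^\flat(s,x)=g(x+T-s)$. A law acting on the current signal alone must accept $(u,\dot X)=(2,1)$ to handle $v=1$, and $(1,1)$ to handle $v=2$. For $v=3$ both are then solutions.

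Proposition \ref{prop:selection} resolves this. For $\sigma=0$ and deterministic controls, its measurability statement is not needed. So, without CH, every such system satisfying (I) and (R), with $\Pi$ the identity, has a possibly non-measurable feed-back law with exactly one solution for each measurable disturbance, and pay-off at least $V^+(s,x)-\varepsilon$.

\item \emph{The regularity of nature's controls matters.} Let $U=V=\mathbb Z/3\mathbb Z$, $b=1_{\{u=v+1\}}$ and $a=1+1_{\{u=v\}}$. With $p$ and $M$ the first and second derivatives,
$$H^\flat=\max\{M,\ M/2+\min(p,0)\},\qquad H^\sharp=\max\{M,\ M/2+\max(p,0)\}.$$
The two theorems thus give different equations, although step processes are dense among all controls.

\item \emph{Recall cannot be dropped from Theorem \ref{thm:1}.} Let $U=V=\{-1,1\}$ and $\dot X=uv$, with $g$ increasing. For any $\alpha$, the path $y(t)=x-(t-s)$ is a solution for $v=-\alpha(y)$. No strategy guarantees more than $V^-$ against all controls, whereas $V^\flat=V^+$.

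\item \emph{Open points.} We have not determined whether Borel strategies suffice in Theorem \ref{thm:1}(2), or whether CH can be avoided there. When $\sim_u$ depends on $u$, our upper bound lets nature choose the basis, and we have not proved it for the Brownian filtration alone.
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{bs} G. Barles and P. E. Souganidis, Convergence of approximation schemes for fully nonlinear second order equations, \emph{Asymptotic Anal.} 4 (1991).
\bibitem{bcmm} P. Battigalli, S. Cerreia-Vioglio, F. Maccheroni and M. Marinacci, Self-confirming equilibrium and model uncertainty, \emph{Amer. Econ. Rev.} 105 (2015).
\bibitem{blass} A. Blass, Combinatorial cardinal characteristics of the continuum, in \emph{Handbook of Set Theory}, Springer, 2010.
\bibitem{cil} M. G. Crandall, H. Ishii and P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations, \emph{Bull. Amer. Math. Soc.} 27 (1992).
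\bibitem{ek} R. J. Elliott and N. J. Kalton, \emph{The existence of value in differential games}, Mem. Amer. Math. Soc. 126, 1972.
\bibitem{fs} W. H. Fleming and P. E. Souganidis, On the existence of value functions of two-player, zero-sum stochastic differential games, \emph{Indiana Univ. Math. J.} 38 (1989).
\bibitem{ht} C. S. Hardin and A. D. Taylor, A peculiar connection between the axiom of choice and predicting the future, \emph{Amer. Math. Monthly} 115 (2008).
\bibitem{hs} D. Hern\'andez-Hern\'andez and M. S\^{\i}rbu, Zero-sum stochastic differential games without the Isaacs condition: random rules of priority and intermediate Hamiltonians, arXiv:1609.09173.
\bibitem{hm} N. Hern\'andez Santib\'a\~nez and T. Mastrolia, Contract theory in a VUCA world, arXiv:1803.08951.
\bibitem{kar} R. L. Karandikar, On pathwise stochastic integration, \emph{Stochastic Process. Appl.} 57 (1995).
\bibitem{kec} A. S. Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.
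\bibitem{ks} R. V. Kohn and S. Serfaty, A deterministic-control-based approach to fully nonlinear parabolic and elliptic equations, \emph{Comm. Pure Appl. Math.} 63 (2010).
\bibitem{kry} A. V. Kryazhimskii, The problem of optimization of the ensured result: unimprovability of full-memory strategies, in \emph{Constantin Carath\'eodory: An International Tribute}, World Scientific, 1991, 636--675.
\bibitem{ptz} D. Possama\"{\i}, N. Touzi and J. Zhang, Zero-sum path-dependent stochastic differential games in weak formulation, \emph{Ann. Appl. Probab.} 30 (2020), 1415--1457.
\bibitem{ry} D. Revuz and M. Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd ed., Springer, 1999.
\bibitem{rus} A. Rustichini, Minimizing regret: the general case, \emph{Games Econom. Behav.} 29 (1999).
\bibitem{serkov} D. A. Serkov, On non-improvability of full-memory strategies in problems of optimization of the guaranteed result, arXiv:1408.0919; see also arXiv:1408.6372.
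\bibitem{sirbu} M. S\^{\i}rbu, A note on the strong formulation of stochastic control problems with model uncertainty, \emph{Electron. Commun. Probab.} 19 (2014), no. 81.
\bibitem{sirbu2} M. S\^{\i}rbu, On martingale problems with continuous-time mixing and values of zero-sum games without Isaacs condition, arXiv:1307.4686.
\end{thebibliography}
\end{document}
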